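# The Price of Discovering the Expert: Optimal Regret With and Without Computational Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how clinics can learn which expert should diagnose each patient when the one-dimensional marginal accuracies of the experts are Hölder continuous with exponent α. For α = 1, Tekin, Atan and van der Schaar proved a regret bound of order N^0.781 log N after N patients. We show that the minimax exponent in their model is (1+α)/(1+2α), which is 2/3 for α = 1. Our upper and lower bounds match up to constants in N and in the context dimension, and up to a logarithm in the number of experts. The optimal algorithm takes exponential time. We also give a polynomial-time algorithm with exponent (1+2α)/(1+3α), which improves the earlier exponent for every α. Finally, assuming that sparse noisy linear equations are hard, we prove that no smaller exponent is attainable in polynomial time in all dimensions, even for one clinic with two experts.**

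***Index Terms*—Expert selection, contextual bandits, distributed learning, minimax regret, computational lower bounds.**

## I. Introduction

The best expert for a diagnosis depends on the patient, and a clinic can learn this dependence only from the cases it assigns. Patient records have many attributes, so learning separately for every combination of attributes is too slow. Tekin, Atan and van der Schaar [1] proposed to rate each expert by its *marginal* accuracies, one attribute at a time. Consider $M$ clinics, each with at most $F_{\max}$ experts. By [1, Theorem 1], their algorithm LEX has regret

$$O\big(MF_{\max}N^{f_1(\alpha)}\log N\big),\qquad f_1(\alpha)=\frac{2+\alpha+\sqrt{9\alpha^2+8\alpha}}{2+3\alpha+\sqrt{9\alpha^2+8\alpha}}.$$

We determine how far this exponent can be lowered. There are two answers,

$$\gamma_1:=\frac{1+\alpha}{1+2\alpha}\quad<\quad\gamma_2:=\frac{1+2\alpha}{1+3\alpha}\quad<\quad f_1(\alpha),$$

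depending on whether computation is restricted. Estimating a marginal accuracy requires trying an expert even on patients for whom it is known to be poor. An algorithm with unlimited time can avoid this expense by comparing whole assignment rules. We prove, under a hardness assumption, that an efficient algorithm cannot avoid it.

Our contributions are:

(i) an algorithm with regret $O(N^{\gamma_1})$ in every dimension (Theorem 1);

(ii) a polynomial-time algorithm with regret $O(N^{\gamma_2})$ (Theorem 2);

(iii) a lower bound matching (i), including its dependence on the dimension (Theorem 3);

(iv) a conditional lower bound matching the exponent of (ii) (Theorem 4).

The first three results are unconditional. Both lower bounds use instances that satisfy the assumptions of [1] exactly.

Section II reviews earlier work and Section III states the model. Section IV gives the algorithms and their regret, and Section V gives the lower bounds. Section VI compares the exponents and Section VII concludes. The lemmas are proved in the Appendix.

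## II. Related Work

### A. Contextual bandits and relevance

For jointly Hölder rewards in dimension $D$, the minimax exponent is $(\alpha+D)/(2\alpha+D)$ [2], [3]. The cooperative algorithm of [4] has exponent $(2\alpha+D)/(3\alpha+D)$. These equal $\gamma_1$ and $\gamma_2$ only when $D=1$.

Exponents free of $D$ are known when rewards depend on few coordinates [5], [6], on few features [7], or on a single index [8]. In [1] an accuracy may depend on all coordinates, so these results do not apply. We know of no later improvement of [1, Theorem 1] in its own model. Table I summarizes the comparison.

| | Structure | Exponent | Optimality |
|---|---|---|---|
| [2], [3] | joint smoothness | $(\alpha+D)/(2\alpha+D)$ | minimax |
| [5] | one relevant coordinate, $\alpha=1$ | $2(\sqrt2-1)$ | – |
| [1] | marginal smoothness | $f_1(\alpha)$ | – |
| Theorems 1, 3 | as in [1] | $\gamma_1$ | minimax |
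| Theorems 2, 4 | as in [1] | $\gamma_2$ | in polynomial time (conditional) |

TABLE I. Regret exponents in related models.

Our algorithms use known tools. The first runs Exp4 [9] over decision lists [10], much as [11] runs it over orderings. We count lists by their increments, as in [12]. Exp4 over a routine cover of all the marginals would also give the exponent $\gamma_1$, with a worse dependence on the number of experts. The second algorithm separates exploration from exploitation, as in [13].

### B. Computational limits of learning

Competing with orderings is as hard as agnostically learning disjunctions [14]. Random constraint problems were used in [15] to separate efficient from unrestricted sample complexity. Neither result covers our model, in which the marginals reveal an optimal rule in polynomial time and the question is the regret paid for learning it.

Our hard instance contains a decision list with probabilistic outputs, a notion from [16]. Lemma 9 is a dual form of Beigel's ODD-MAX-BIT argument [17], in the spirit of [18]. Making noisy equations depend on their own secret is an idea from [19], and mixtures of such affine dependencies appear in [20].

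## III. Problem Formulation

We use the model of [1] and write $[m]=\{1,\dots,m\}$. Clinic $i\in[M]$ has a nonempty set $\mathcal F_i$ of at most $F_{\max}$ experts. Its $n$th patient arrives with a context $x_i(n)\in[0,1]^D$. The clinic obtains a diagnosis from one of its experts or from another clinic. It learns the true health state before the next patient arrives.

### A. Contexts and accuracies

The patients of a clinic, together with the experts' responses to them, are i.i.d. Their context $X$ has an unknown law $H$. Let $\pi_f(x)$ be the probability that expert $f$ is correct given context $x$. Define

$$\pi_f^d(x^d):=\mathrm E[\pi_f(X)\mid X^d=x^d],\qquad g_f(x):=\max_{d\in[D]}\pi_f^d(x^d).$$

*Definition 1:* **Similarity Property [1].** There are $L,Z>0$ such that, for all $f,f',d,x,x'$,

$$|\pi_f^d(x^d)-\pi_f^d(x'^d)|\le L|x^d-x'^d|^\alpha,\tag{1}$$

$$\pi_f(x)-\pi_{f'}(x)\le Z\big(g_f(x)-g_{f'}(x)\big).\tag{2}$$

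The clinics know $\alpha$ but need not know $L$ or $Z$. We take $\alpha\in(0,1]$, since a larger exponent makes the marginals constant. By increasing $L$ if necessary, we take $L\ge1$.

### B. Actions and rewards

Each own expert and each other clinic has a known cost in $[0,1]$. The cost of a referral does not depend on the expert who handles it.

Under LEX, clinics exchange their partitions of the context space. Here a referral instead carries a *tag* in $[F_{\max}]$. The receiving clinic maps tags onto its experts by a fixed private surjection. An *action* of clinic $i$ is thus an own expert or a pair (other clinic, tag). There are $K\le MF_{\max}$ actions, and we assume $K\ge2$.

Action $a$ has cost $c_a$ and inherits $\pi_a,\pi_a^d,g_a$ from its expert. Its reward is $\mathrm I(\text{correct})-c_a\in[-1,1]$, with conditional mean $\mu_a(x):=\pi_a(x)-c_a$.

### C. The complete information benchmark

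In this notation, the benchmark of [1] is $a^*(x)\in\arg\max_a\,(g_a(x)-c_a)$.

### D. Regret

If clinic $i$ takes action $a_i(n)$ for patient $n$, its regret is

$$R_i(N):=\mathrm E\sum_{n=1}^N\Big(\mu_{a^*(x_i(n))}(x_i(n))-\mu_{a_i(n)}(x_i(n))\Big).$$

Throughout, $Q:=KD\ln(9K)$. Note that $Q\ge2K$.

## IV. Learning the Best Expert Faster

### A. The PLS and MMS algorithms

Both algorithms restart in epochs of lengths $T=1,2,4,\dots$. In each epoch, every axis is cut into $m$ equal intervals, called *cells*. A context $x$ lies in one cell $C_d(x)$ of each axis $d$. Ties are broken in a fixed order.

A *priority list* gives each of the $Dm$ cells an action and an integer priority in $[-m,m]$. Adjacent cells of an axis must have priorities differing by at most one. For context $x$, the list recommends the action of the highest-priority cell among $C_1(x),\dots,C_D(x)$.

**Priority List Selection (PLS)** has a parameter $\Lambda\ge1$. In an epoch of length $T$ it proceeds as follows.

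1. Set $m=\lceil(\Lambda^2T/Q)^{1/(1+2\alpha)}\rceil$ and $\eta=\sqrt{2mQ/T}/K$. Give all lists equal weight.
2. For each patient, let $p_a$ be the fraction of the weight on lists that recommend $a$. Draw $a\sim p$ and observe the reward $r$.
3. Multiply the weight of each list that recommended $a$ by $\exp(-\eta(1-r)/(2p_a))$.

**Marginal Mean Selection (MMS)** proceeds as follows, stopping whenever the epoch ends.

1. Set $m=\lceil(T/Q)^{1/(1+3\alpha)}\rceil$ and $n_0=\lceil Qm^{1+2\alpha}/K\rceil$.
2. Use each action on $n_0$ patients, on a fixed schedule. Let $\hat\pi_{a,C}$ be the observed accuracy of $a$ on its patients in cell $C$, or $0$ if there are none.
3. For $\lambda\in\{0,1/m,\dots,1\}$, define the rule $\hat a_\lambda(x)=\arg\max_a(\max_d\hat\pi_{a,C_d(x)}-\lambda c_a)$.
4. Use each action on $n_0$ further patients, on a fixed schedule. Let $\hat V(\lambda)$ be $1/n_0$ times the total reward from those of these patients whose action agrees with $\hat a_\lambda$.
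5. For the remaining patients, exploit the rule with the largest $\hat V(\lambda)$.

MMS uses $O(KDm)$ arithmetic operations per patient. The running time of PLS is exponential in $Dm$.

### B. Analysis of the regret

Let $g_a^\lambda:=g_a-\lambda c_a$. The upper bounds use (2) only through the following consequence.

*Lemma 1:* **Scores control rewards.** Suppose (2) holds, and replace $Z$ by $\max\{Z,1\}$. There is $\lambda\in[0,1]$ such that, for $H$-almost every $x$ and all $a$,

$$\mu_{a^*(x)}(x)-\mu_a(x)\le Z\Big(\max_{a'}g_{a'}^\lambda(x)-g_a^\lambda(x)\Big).\tag{3}$$

*Proof:* Appendix A-B. ■

In the rest of this section we assume only (1) and (3), with $L,Z\ge1$.

*Lemma 2:* **Regret due to using lists.** There are at most $(9K)^{Dm}$ priority lists. One of them has expected regret at most $3ZLm^{-\alpha}$ per patient.

*Proof:* Appendix A-C. ■

*Lemma 3:* **Regret due to searching among lists.** Over any initial part of an epoch, the expected reward of PLS is at most $2\sqrt{2mQT}$ below that of any fixed list.

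*Proof:* Appendix A-D. ■

*Lemma 4:* **Regret due to estimation.** The expected regret of MMS for each patient in Step 5 is at most $9ZLm^{-\alpha}$.

*Proof:* Appendix A-E. ■

These lemmas give the two upper bounds.

*Theorem 1:* **Regret of PLS.** For every clinic and every $N$,

$$R_i(N)\le\Big(12+\frac{9ZL}{\Lambda}\Big)\Lambda^{\frac1{1+2\alpha}}\,Q^{1-\gamma_1}N^{\gamma_1}.$$

In particular, $\Lambda=1$ needs no knowledge of $L$ or $Z$, and $\Lambda=ZL$ gives

$$R_i(N)\le21\,(ZL)^{\frac1{1+2\alpha}}\big(KD\ln(9K)\big)^{\frac{\alpha}{1+2\alpha}}N^{\frac{1+\alpha}{1+2\alpha}}.$$

*Proof:* An epoch with $T<Q$ has regret at most $2T\le2Q^{1-\gamma_1}T^{\gamma_1}$. If $T\ge Q$, rounding up at most doubles $m$. Lemmas 2 and 3 then bound the regret of the epoch, or any initial part of it, by

$$2\sqrt{2mQT}+3ZLTm^{-\alpha}\le(4+3ZL/\Lambda)\,\Lambda^{\frac1{1+2\alpha}}Q^{1-\gamma_1}T^{\gamma_1}.$$

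Every epoch begun by patient $N$ has $T\le N$. Since $\gamma_1\ge2/3$, the sum of $T^{\gamma_1}$ over these epochs is at most $3N^{\gamma_1}$. ■

*Theorem 2:* **Regret of MMS.** For every clinic and every $N$,

$$R_i(N)\le(144+27ZL)\big(KD\ln(9K)\big)^{\frac{\alpha}{1+3\alpha}}N^{\frac{1+2\alpha}{1+3\alpha}}.$$

*Proof:* Steps 2 and 4 use $2Kn_0\le3Qm^{1+2\alpha}$ patients, each with regret at most $2$. For $T\ge Q$, Lemma 4 bounds the regret of the epoch by

$$6Qm^{1+2\alpha}+9ZLTm^{-\alpha}\le(48+9ZL)\,Q^{1-\gamma_2}T^{\gamma_2}.$$

For $T<Q$, the right side exceeds $2T$. Sum over the epochs as before. ■

## V. Limits on Further Improvement

In this section there is one clinic with $K$ experts, and all costs are zero. This case is covered by [1, Theorem 1]. By (2), the benchmark then selects a most accurate expert at every context, so every patient contributes nonnegative regret. Algorithms may know $N$ and all model constants.

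We use Pinsker's inequality and the following bound on the divergence between Bernoulli laws:

$$\mathrm{kl}(p,p')\le\frac{(p-p')^2}{p'(1-p')}\le5(p-p')^2\qquad\text{for }p'\in[1/3,2/3].\tag{4}$$

### A. Unrestricted algorithms

The testing argument below is the usual one [2], [9]. The difficulty is that (2) ties the accuracies to their own marginals, so they cannot be chosen freely.

*Lemma 5:* **Independent problems on many axes.** Let $1\le Z\le D$, $D'=\max\{D-1,1\}$, and $0<12\epsilon\le\min\{1/Z,\,ZLm^{-\alpha}\}$. There are a law $H$ and a set $V$ of $D'm$ equally likely contexts, with $H(V)\ge1/5$, for which the following holds. For each $\omega:V\to\{0,\dots,K\}$, some instance with context law $H$ satisfies (1), (2) and

$$\pi_f(v)=\tfrac12+\epsilon\,\mathrm I(f=\omega(v))\qquad(v\in V,\ f\in[K]).$$

On the rest of the support of $H$, the accuracies depend on neither $f$ nor $\omega$.

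*Proof:* Appendix A-F. ■

*Theorem 3:* **Minimax lower bound.** Let $K\ge2$, $L\ge1$, $1\le Z\le D$ and $N\ge KD(ZL)^{4/\alpha}$. For every algorithm, some instance satisfying (1) and (2) has

$$R_1(N)\ge\frac1{360}(ZL)^{\frac1{1+2\alpha}}(KD)^{\frac{\alpha}{1+2\alpha}}N^{\frac{1+\alpha}{1+2\alpha}}.$$

*Proof:* Put $y=N/(KD')$, $m=\lfloor((ZL)^2y)^{1/(1+2\alpha)}\rfloor\ge1$ and $\epsilon=\sqrt{m/y}/12$. The definition of $m$ gives $12\epsilon\le ZLm^{-\alpha}$. It also gives $12\epsilon\le(ZL/y^\alpha)^{1/(1+2\alpha)}\le1/Z$. Thus Lemma 5 applies.

Draw $\omega$ uniformly from $[K]^V$. Fix $v\in V$ and the other entries of $\omega$. Let $\mathrm P_f$ be the law of the observations when $\omega(v)=f$, for $f=0,\dots,K$. The laws $\mathrm P_0$ and $\mathrm P_f$ differ only through uses of expert $f$ at $v$. The chain rule and (4) give

$$\frac1K\sum_{f=1}^K\mathrm{KL}(\mathrm P_0\|\mathrm P_f)\le\frac{5\epsilon^2N}{KD'm}=\frac5{144}.$$

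The average total variation distance is therefore below $1/6$. A patient's context is independent of the past. Hence, given that it equals $v$, the algorithm selects $\omega(v)$ with average probability at most $1/K+1/6\le2/3$.

The average regret is thus at least $N\epsilon/15=\sqrt{mKD'N}/180$. The claim follows because rounding at most halves $m$, and $D'\ge D/2$. ■

### B. Polynomial-time algorithms

In this subsection $m$ is a growing number of unknowns, and $q$ is the least prime exceeding $(\log_2m)^2$. A *$k$-sparse equation* is a pair $(\mathbf a,b)$, where $\mathbf a$ is uniform among the vectors of $\mathbb F_q^m$ with exactly $k$ nonzero entries. We consider two kinds.

- *Planted* equations share a uniform secret $s\in\mathbb F_q^m$ and have $b=\langle\mathbf a,s\rangle+e$. The noise $e$ is zero with probability $1-\nu$ and is otherwise a uniform nonzero element.
- *Random* equations have uniform $b$.

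All of these draws are independent.

*Assumption 1:* **Sparse noisy equations are hard.** For every integer $c\ge1$, there are $k\ge3$ and a rational $\delta\in(0,1)$ such that the following holds with $\nu=m^{-\delta}$. No randomized polynomial-time test distinguishes $m^c$ planted equations from $m^c$ random equations with advantage at least $1/2$ for all large $m$.

This is a constant-sparsity form of the sparse learning parity with noise assumption [21], [22], which is used over general fields in [23]. Low-degree evidence for general moduli is given in [24]. The conjectures refuted in [25], [26] allow arbitrary expanding supports, whereas the supports here are uniformly random.

Fix $k$, $\delta$ and an integer $h\ge4$, and put $\epsilon=m^{-h}$. Implicit constants may depend on these three parameters. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. For constants $D_0<D_1$, write $w=(u,v)\in\mathbb F_q^{D_0}\times\mathbb F_q^{D_1-D_0}$ and define

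$$\phi(w):=\mathrm I(v=0)\,(-1)^{\max_d u_d}.$$

Among the $m$ unknowns, reserve one *spare* unknown and $D_1$ disjoint blocks of size $\lfloor(m-1)/D_1\rfloor$. A *token* for coordinate $d$ is a pair $(i,o)$, with $i$ in block $d$ and offset $o\in\mathbb F_q$. Its *value* under $s$ is $s_i+o$. To *encode* $w$, draw each $i_d$ independently and uniformly from block $d$, and output the tokens $(i_d,\,w_d-s_{i_d})$.

*Lemma 6:* **A pattern that can be simulated without the secret.** There are constants $D_0<D_1$ for which the following holds. For all large $m$, there are a polynomial-time computable law $G$ on $\mathbb F_q^{D_1}$ and a function $\tilde\phi$ such that:

(a) each coordinate is uniform under $G$, and $G(\phi=1)\ge m^{-o(1)}$;

(b) $|\tilde\phi|\le3$ and $\mathrm E_G(\phi-\tilde\phi)^2\le4m\epsilon$;

(c) a polynomial-time sampler turns $m^2$ equations into a tuple of tokens $z$ and a sign $r$ with the following laws, up to total variation error $m^{-\omega(1)}$.

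- For planted equations with any fixed secret, $z$ encodes $w\sim G$, and $\mathrm P(r=1\mid z)=\frac12+\epsilon\tilde\phi(w)$.
- For random equations, $z$ is uniform and $r$ is an independent fair sign.

*Proof:* Appendix A-G. ■

We now build an instance with two experts and $D=D_1+1$. There are $B=m^{\lfloor h/\alpha\rfloor-2}$ *cohorts*, each with its own secret. A patient belongs to a uniformly random cohort $\iota$ and is equally likely to be of either of two kinds.

- An *ordinary* patient has tokens $z$ that encode $w\sim G$ under the cohort's secret. The last context coordinate is the symbol $(\iota,0)$. Experts 1 and 2 have accuracies $\frac12+\epsilon\phi(w)$ and $\frac12$.
- A *calibration* patient has uniform tokens $z$, with values $w$. The last coordinate is $(\iota,f,d,z_d)$, where $(f,d)$ is independent and uniform in $[2]\times[D_1]$. Expert $f$, called *weak*, has accuracy $\frac35+\xi_{f,d}(w_d)$. The other expert has accuracy $\frac23$.

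For both kinds, coordinate $d\le D_1$ is the symbol $(\iota,z_d)$.

*Lemma 7:* **Calibration gives the Similarity Property.** For large $m$, there are functions $\xi_{f,d}=O(\epsilon q^2)$ and a placement of the symbols in $[0,1]$ such that, for all secrets, the instance satisfies (1) and (2) with $L=Z=1$. The functions and the placement are computable in polynomial time and do not depend on the secrets.

*Proof:* Appendix A-H. ■

The marginals of this instance reveal the secrets. An efficient learner, however, can read them only by using weak experts.

*Theorem 4:* **Polynomial-time lower bound.** Suppose Assumption 1 holds. For every $\alpha\in(0,1]$ and $\gamma<\gamma_2$, there is a dimension $D$ with the following property. No algorithm running in time polynomial in $N$ has regret $O(N^\gamma)$ uniformly over the two-expert instances satisfying (1) and (2) with $L=Z=1$.

*Proof:* Let $c_0=\lfloor h/\alpha\rfloor+3h-4$. As $h$ grows, $1-(h+1)/c_0$ tends to $\gamma_2$. Fix $h\ge4$ for which it exceeds $\gamma$. Take $k$ and $\delta$ from Assumption 1 with $c=c_0+2$. Lemma 6 then determines $D=D_1+1$.

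Put $T=m^{3h-2}$ and $N=BT=m^{c_0}$. Suppose the stated algorithm exists. For large $m$, its regret on every instance above is at most $N\epsilon/m$.

*The test.* Given $Nm^2=m^c$ equations, choose a cohort $\iota^*$ uniformly and draw uniform secrets for the other cohorts. Run the algorithm on $N$ patients, simulating the other cohorts directly. Simulate cohort $\iota^*$ as follows.

- For an ordinary patient, run the sampler of Lemma 6 on fresh equations. Expert 1 is correct exactly when $r=1$. Expert 2 is correct according to a fair coin.
- For a calibration patient, use accuracy $3/5$ for the weak expert. This requires no secret.

Let $Y$ be the sum of $\mathrm I(\text{correct})-\frac12$ over the ordinary patients of cohort $\iota^*$. Their expected number is $T/2$. Accept if $Y\ge y_0:=T\epsilon/\sqrt m$. The test takes polynomial time, and $T/y_0^2=m^{3-h}\to0$. The total sampling error is $o(1)$, and we omit it below.

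*Random equations.* Each term of $Y$ has conditional mean zero, so $\mathrm EY^2\le T/8$. The test accepts with probability $o(1)$.

*The true instance.* Now run the algorithm on the true instance with independent uniform secrets, and choose $\iota^*$ independently. The expected regret on cohort $\iota^*$ is at most $T\epsilon/m$. Write $Y=\epsilon Y_1-Y_2+Y_3$, where

- $Y_1$ counts the ordinary patients of $\iota^*$ with $\phi=1$;
- $Y_2\ge0$ is the sum of the accuracy gaps incurred on the ordinary patients of $\iota^*$;
- $Y_3$ is a sum of martingale differences with $\mathrm EY_3^2\le T/8$.

The count $Y_1$ is binomial with mean at least $Tm^{-o(1)}$, and $\mathrm EY_2\le y_0/\sqrt m$. By the Chebyshev and Markov inequalities, with probability $1-o(1)$ we have $\epsilon Y_1\ge3y_0$, $Y_2\le y_0$ and $|Y_3|\le y_0$. On this event, $Y\ge y_0$.

*Planted equations.* We bound the divergence $\mathrm{KL}(\text{true}\,\|\,\text{simulated})$ between the two runs, including the secrets and $\iota^*$ in both records. The contexts have the same law, and the outcome laws differ only in cohort $\iota^*$.

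By (4) and Lemma 6(b), the ordinary patients contribute at most

$$\frac T2\cdot5\epsilon^2\cdot4m\epsilon=\frac{10}m.$$

Each use of a weak expert has regret at least $1/30$. In the true run, the expected number of such uses in cohort $\iota^*$ is therefore at most $30T\epsilon/m$. Each contributes $O(\epsilon^2q^4)$, for a total of $O(q^4/m^3)$.

The divergence tends to zero. By Pinsker's inequality, the test accepts planted equations with probability $1-o(1)$. This contradicts Assumption 1. ■

## VI. Illustrative Comparison

Table II evaluates the three exponents. In the range of Theorem 3, the bounds of Theorem 1 (with $\Lambda=ZL$) and Theorem 3 differ by at most an absolute constant times $(\ln 9K)^{1/3}$. We report no experiments.

| $\alpha$ | LEX [1] | MMS | PLS |
|---|---|---|---|
| 1 | 0.781 | 0.750 | 0.667 |
| 1/2 | 0.833 | 0.800 | 0.750 |
| 1/4 | 0.885 | 0.857 | 0.833 |

TABLE II. Exponents of $N$ in the regret bounds.

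## VII. Conclusion

Expert selection under the Similarity Property has minimax regret exponent $(1+\alpha)/(1+2\alpha)$ in every dimension. Under Assumption 1, the best exponent attainable in polynomial time in all dimensions is $(1+2\alpha)/(1+3\alpha)$. Both improve on [1].

Three questions remain open: whether the factor involving $\ln K$ is necessary, how the regret depends on $Z$ when $Z>D$, and what polynomial time allows in a given small dimension such as $D=2$.

## Appendix A: Proofs of the Lemmas

### A. Preliminaries

*Lemma 8:* **Finite instances suffice.** Let $H$ have finite support, with accuracies specified on it, and let $Z\ge1$. Suppose (1) and (2) hold on the support and all marginals lie within $1/(2Z)$ of $1/2$. Then these data extend to an instance satisfying Definition 1. In this instance, a diagnosis and the true state reveal only whether the diagnosis was correct.

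*Proof:* Extend each marginal by $x\mapsto\min_y(\pi_f^d(y)+L|x-y|^\alpha)$, where $y$ ranges over the coordinate values that occur. Truncate it to within $1/(2Z)$ of $1/2$. Both steps preserve (1).

Off the support, set $\pi_f=\frac12+Z(g_f-\frac12)\in[0,1]$. This gives (2) and changes no marginal. Finally, let the true state always be $1$, and let expert $f$ report $1$ with probability $\pi_f(x)$. ■

Call a real function $W$ on a power of $\mathbb F_q$ *$t$-null* if $\sum_wW(w)F(w)=0$ for every $F$ that depends on fewer than $t$ coordinates.

*Lemma 9:* **Hiding the parity of a maximum.** For each $t\ge2$ there is $D_0\ge t$ such that, for every $q$, there are a law $P$ on $\mathbb F_q^{D_0}$ and a $t$-null function $\Psi$ with

$$P(0)\ge\tfrac14,\qquad\sum_u\big|(-1)^{\max u}P(u)-\Psi(u)\big|\le2^{1-q}.$$

Both are computable in time polynomial in $q$.

*Proof:* For an integer $\rho\ge2$, put $y_j=\rho^{j-1}$ for $j\in[t]$. Every polynomial $p$ of degree below $t$ satisfies

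$$p(0)=\sum_j\beta_jp(y_j),\qquad\beta_j=\prod_{l\ne j}\frac{y_l}{y_l-y_j}.$$

As $\rho\to\infty$, we have $\beta_1\to1$ and $\beta_j\to0$ for $j>1$. Fix $\rho$ so that the negative parts satisfy $\sum_j\beta_j^-\le1/2$. Since $\sum_j\beta_j=1$, the positive parts satisfy $\sum_j\beta_j^+\le3/2$. Set $D_0=y_t$.

Let $A_{\ell,j}$ be the operator on measures that overwrites a uniformly random set of $y_j$ coordinates with the value $\ell$. Put $A_\ell^\pm=\sum_j\beta_j^\pm A_{\ell,j}$.

Suppose $F$ depends on fewer than $t$ coordinates, and fix $u$. The value of $F$ after overwriting a set $I$ is a multilinear polynomial of degree below $t$ in the indicator of $I$. Its average over $|I|=y$ is therefore a polynomial in $y$ of degree below $t$, equal to $F(u)$ at $y=0$. Hence $\sigma-A_\ell^+\sigma+A_\ell^-\sigma$ is $t$-null for every measure $\sigma$.

Let $\sigma_0$ be the unit mass at $0$, and let $\sigma_\ell=A_\ell^-\sigma_{\ell-1}$. Then $\sigma_\ell$ has mass at most $2^{-\ell}$. Both $\sigma_\ell$ and $A_\ell^+\sigma_{\ell-1}$ are supported on $\{\max u=\ell\}$. The following function is $t$-null, and it telescopes:

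$$\sum_{\ell=1}^{q-1}(-1)^{\ell-1}\big(\sigma_{\ell-1}-A_\ell^+\sigma_{\ell-1}+\sigma_\ell\big)=\sigma_0+\sum_{\ell=1}^{q-1}(-1)^\ell A_\ell^+\sigma_{\ell-1}+(-1)^q\sigma_{q-1}.$$

The measure $\sigma_0+\sum_\ell A_\ell^+\sigma_{\ell-1}$ has mass between $1$ and $4$. Divide this measure and the displayed function by that mass to obtain $P$ and $\Psi$. The only discrepancy comes from $\sigma_{q-1}$. ■

### B. Proof of Lemma 1

Exchanging $f$ and $f'$ shows that (2) is an equality. Conditional expectation is a contraction, so almost surely

$$|\pi_f-\pi_{f'}|=Z|g_f-g_{f'}|\le Z\,\|\pi_f-\pi_{f'}\|_{L^\infty(H)}.$$

If $Z<1$, both differences therefore vanish almost surely, and the equality also holds with $Z=1$.

For $Z\ge1$, take $\lambda=1/Z$. Then $\mu_{a'}-\mu_a=Z(g_{a'}^\lambda-g_a^\lambda)$ almost surely, which implies (3). ■

### C. Proof of Lemma 2

Each axis admits at most $(2m+1)3^{m-1}\le9^m$ priority sequences and $K^m$ choices of actions. This gives the count.

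Let $\Delta=Lm^{-\alpha}\ge1/m$. For a cell $C$ of axis $d$ with center $x_C$, put

$$v_C=\max_a\big(\pi_a^d(x_C)-\lambda c_a\big)\in[-1,1].$$

Give $C$ a maximizing action and the priority $\lfloor v_C/\Delta\rfloor\in[-m,m]$. By (1), the values $v_C$ of adjacent cells differ by at most $\Delta$, so this is a priority list.

Suppose the list uses cell $C$ and action $a$ at $x$. Then $g_a^\lambda(x)\ge v_C-\Delta$, while

$$\max_{a'}g_{a'}^\lambda(x)\le\max_dv_{C_d(x)}+\Delta\le v_C+2\Delta.$$

Now apply (3). ■

### D. Proof of Lemma 3

This is the standard analysis of Exp4 [9]. For patient $n$ and list $\psi$, let $\hat\ell_n(\psi)=(1-r)/(2p_a)$ if $\psi$ recommended the chosen action $a$, and let it be $0$ otherwise. Let $w_n$ be the normalized weights. Apply $e^{-y}\le1-y+y^2/2$, valid for $y\ge0$, to the total weight. For every list $\psi^*$, this gives

$$\sum_n\Big(\sum_\psi w_n(\psi)\hat\ell_n(\psi)-\hat\ell_n(\psi^*)\Big)\le\frac{Dm\ln(9K)}\eta+\frac\eta2\sum_n\sum_\psi w_n(\psi)\hat\ell_n(\psi)^2.$$

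The estimates are conditionally unbiased for the losses $(1-\text{reward})/2\in[0,1]$. The last inner sum has expectation at most $K$. The expected right side is thus at most $\sqrt{2mQT}$. Converting losses to rewards doubles it. ■

### E. Proof of Lemma 4

Consider a cell $C$ of axis $d$ with probability $p_C>0$. Let $\bar\pi_{a,C}=\mathrm E[\pi_a^d(X^d)\mid X^d\in C]$. The schedule ignores the contexts, so the number $j$ of observations in $\hat\pi_{a,C}$ is binomial with parameters $n_0$ and $p_C$. Given $j$, they are i.i.d. with mean $\bar\pi_{a,C}$.

For $y\in[0,1]$, Hoeffding's inequality and $1-e^{-2y}\ge y/2$ give

$$\mathrm P\big((\hat\pi_{a,C}-\bar\pi_{a,C})^2>y\big)\le2\,\mathrm Ee^{-2jy}\le2e^{-n_0p_Cy/2}.$$

A union bound over the actions and integration in $y$ yield

$$\mathrm E\max_a(\hat\pi_{a,C}-\bar\pi_{a,C})^2\le\frac{2(1+\ln 2K)}{n_0p_C}\le\frac{2\ln(9K)}{n_0p_C}.$$

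For a fresh context $X$, let $e(X)=\max_{a,d}|\hat\pi_{a,C_d(X)}-\bar\pi_{a,C_d(X)}|$. Summing over the cells with weights $p_C$ gives

$$\mathrm E\,e(X)^2\le2Dm\ln(9K)/n_0\le2m^{-2\alpha}.$$

Take a grid point $\lambda'$ within $1/m$ of the $\lambda$ in (3). The scores maximized by $\hat a_{\lambda'}$ differ from $g_a^\lambda(X)$ by at most $e(X)+(L+1)m^{-\alpha}$. By (3), this rule has expected regret at most

$$2Z(\sqrt2+L+1)m^{-\alpha}\le7ZLm^{-\alpha}.$$

Given Step 2, each value of $\hat V$ is unbiased for the mean reward of its rule and has variance at most $1/n_0$. The largest of the $m+1$ absolute errors therefore has expectation at most $\sqrt{(m+1)/n_0}\le m^{-\alpha}$. Selecting by $\hat V$ adds at most $2m^{-\alpha}$ to the regret. ■

### F. Proof of Lemma 5

Let $x_j=(m+j)/(3m)$ for $j\in[m]$. Let $V$ consist of the points that equal some $x_j$ in one of the first $D'$ coordinates and are zero elsewhere. Give each such point mass $p$.

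If $D=1$, take $p=1/m$ and add no other points. Otherwise add the points below, and choose $p$ to make the total mass one.

| Point | Mass | Accuracy of every expert |
|---|---|---|
| $(x_j,\dots,x_j,1)$, $j\in[m]$ | $(Z-1)p$ each | $1/2$ |
| $(0,\dots,0,1)$ and $(1,\dots,1,0)$ | $D'mp$ each | $1/2-\epsilon$ |
| $(1,\dots,1)$ | $D'mp$ | $1/2+5\epsilon$ |

Since $Z-1\le D'$, we have $H(V)\ge1/5$. The marginals are as follows.

- At the value $x_j$ of axis $d$, with corresponding point $v\in V$, the marginal is $\frac12+\frac\epsilon Z\mathrm I(f=\omega(v))$.
- At the value $0$ of any axis, it lies in $[\frac12-\epsilon,\frac12]$.
- At the value $1$ of any axis, it is independent of $f$ and lies in $[\frac12+\frac43\epsilon,\frac12+2\epsilon]$.

Thus $g_f(v)=\frac12+\frac\epsilon Z\mathrm I(f=\omega(v))$ on $V$. Every other support point has a coordinate equal to $1$, so both $g_f$ and $\pi_f$ are independent of $f$ there. This proves (2).

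Marginals at distinct values $x_j$ differ by at most $\epsilon/Z\le L(3m)^{-\alpha}$. Any other two values are at least $1/3$ apart, and their marginals differ by at most $3\epsilon\le1/4$. This proves (1). Since $2\epsilon\le1/(2Z)$, Lemma 8 applies. ■

### G. Proof of Lemma 6

Take $D_0$, $P$ and $\Psi$ from Lemma 9 with $t=k^2$. Put

$$J=\lceil h/\delta\rceil,\qquad D_1=D_0+D_0J(k-1),\qquad\tau=m\epsilon.$$

Then $\nu^J\le\epsilon$. Let $U=q^{-D_1}=m^{-o(1)}$ denote the uniform mass function on $\mathbb F_q^{D_1}$.

*Part (a).* Divide $v$ into groups $v_{d,j}\in\mathbb F_q^{k-1}$, for $d\in[D_0]$ and $j\in[J]$. Define a law $G_0$ as follows. Independently draw $u^0\sim P$, a uniform $u$, and noises $e_{d,j}$ distributed as in a planted equation. Then draw each group uniformly subject to

$$u_d+\sum_{l=1}^{k-1}v_{d,j,l}+e_{d,j}=u_d^0.\tag{5}$$

Set $G=(1-\tau)G_0+\tau U$. Every coordinate is uniform, because $k-1\ge2$. Moreover,

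$$G_0(u,0)=q^{-D_0-(k-2)JD_0}\sum_{u^0}P(u^0)\prod_d\mathrm P(e=u_d^0-u_d)^J.$$

The term $u^0=u$ equals $\kappa P(u)$, where $\kappa=q^{-D_0-(k-2)JD_0}(1-\nu)^{JD_0}=m^{-o(1)}$. The other terms sum to at most $\nu^J$. Hence

$$0\le G_0(u,0)-\kappa P(u)\le\epsilon.\tag{6}$$

Since $\phi(0,0)=1$, we get $G(\phi=1)\ge(1-\tau)\kappa/4$.

*Part (b).* Define

$$W(u,v)=(1-\tau)\kappa\,\mathrm I(v=0)\Psi(u),\qquad\tilde\phi=W/G.$$

The function $W$ is $t$-null, and $\sum_w|W(w)|\le2$. By (6) and Lemma 9, for large $m$ we have pointwise

$$|G\phi-W|\le\tau U+\epsilon+2^{1-q}\le2\tau U.$$

Since $G\ge\tau U$, it follows that $|\tilde\phi|\le3$ and

$$\mathrm E_G(\phi-\tilde\phi)^2=\sum_w\frac{(G\phi-W)^2}{G}\le4\tau.$$

*Part (c).* The sampler draws a fair sign $r$. It then encodes a draw from

$$G+2r\epsilon W=(1-\tau)G_0+\tau\,(U+2rW/m).$$

This gives the required planted law. We show how to encode each of the two components, and check that random equations produce uniform tokens for either value of $r$.

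*Selecting equations.* We request equations with prescribed nonzero coefficients and with unknowns in prescribed distinct blocks. At most one unknown, possibly the spare one, is prescribed exactly. An equation meets a request with probability at least $m^{-1-o(1)}$.

There are $O(1)$ requests, so scanning $m^2$ equations meets them all except with probability $m^{-\omega(1)}$. The selection looks only at coefficient vectors. The unprescribed unknowns therefore remain independent and uniform in their blocks, and the noises remain independent. We compute all probabilities to $m$ bits, which adds a negligible error.

*Encoding $G_0$.* Draw $u^0\sim P$ and uniform tokens $(i_d,o_d)$ for the coordinates of $u$. For each $(d,j)$, request an equation

$$s_{i_d}+\sum_ls_{i'_l}+e=b,$$

whose other unknowns lie in the blocks of the group $v_{d,j}$. Choose their offsets $o'_l$ uniformly subject to $o_d+\sum_lo'_l=u_d^0-b$.

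For planted equations, the token values are uniform subject to (5), whatever the indices are. The output thus encodes $G_0$. For random equations, each $b$ is fresh and uniform, so all tokens are uniform.

*Encoding $U+2rW/m$.* Let $\chi(y)=\exp(2\pi\sqrt{-1}\,y/q)$ and $\hat W(\mathbf a)=\sum_wW(w)\overline{\chi(\langle\mathbf a,w\rangle)}$. Let $\mathcal A$ be the set of vectors in $\mathbb F_q^{D_1}$ with at least $k^2$ nonzero entries. Since $W$ is real and $t$-null,

$$W(w)=U\sum_{\mathbf a\in\mathcal A}\mathrm{Re}\big(\hat W(\mathbf a)\chi(\langle\mathbf a,w\rangle)\big),\qquad|\hat W(\mathbf a)|\le2.\tag{7}$$

Draw $\mathbf a$ uniformly from $\mathcal A$, and let $\ell\ge k^2$ be the size of its support. Choose $j\in\{2,\dots,k+1\}$ with $j\equiv-\ell\pmod k$. Then $\ell-j(k-1)$ is a positive multiple of $k$. The support therefore splits into $j$ sets of size $k-1$ and further sets of size $k$.

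Request one equation for each set, with coefficients taken from $\mathbf a$. In the $j$ short sets, include the spare unknown with coefficients $1,\dots,1,-(j-1)$. These are nonzero for large $q$ and sum to zero. Adding the equations gives

$$\sum_da_ds_{i_d}+e'=b,$$

where $e'$ is a sum of $p\le D_1$ independent noises. Draw the indices outside the support uniformly. Put

$$\varrho=\mathrm E\chi(e)=1-\frac{\nu q}{q-1},\qquad\psi=\frac{2r|\mathcal A|\hat W(\mathbf a)}{m\varrho^p}.$$

For large $m$ we have $|\psi|\le1$, because $|\mathcal A|=m^{o(1)}$. Draw $y\in\mathbb F_q$ with probability $(1+\mathrm{Re}(\psi\chi(y)))/q$. Choose the offset vector $o$ uniformly subject to $\langle\mathbf a,o\rangle=y-b$.

For planted equations, the value vector $w$ is uniform subject to $\langle\mathbf a,w\rangle=y-e'$. Given $\mathbf a$ and the indices, its mass function is

$$U\big(1+\varrho^p\,\mathrm{Re}(\psi\chi(\langle\mathbf a,w\rangle))\big).$$

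The indices are uniform for every $\mathbf a$. Averaging over $\mathbf a$ and using (7) therefore gives an encoding of $U+2rW/m$. For random equations, $b$ is uniform, and so are the tokens. ■

### H. Proof of Lemma 7

*Target marginals.* For $f\in[2]$ and $\ell\in\mathbb F_q$, define

$$\theta_{f,d}(\ell)=\begin{cases}2\epsilon\ell+\epsilon(-1)^\ell\,\mathrm I(f=1),&d\le D_0,\\2\epsilon q,&d>D_0,\ \ell\ne0,\\-\epsilon q(q-1)+\epsilon\,\mathrm I(f=1),&d>D_0,\ \ell=0.\end{cases}$$

The first expression is nondecreasing in $\ell$ and lies in $[0,2\epsilon q)$. The third is negative. Considering $v=0$ and $v\ne0$ separately gives

$$\max_d\theta_{1,d}(w_d)-\max_d\theta_{2,d}(w_d)=\epsilon\phi(w).\tag{8}$$

Since $q$ is odd, $\sum_\ell\theta_{f,d}(\ell)=\epsilon q(q-1)+\epsilon\,\mathrm I(f=1)$ for every $d$.

*Calibration.* Put

$$\rho_{f,d}(\ell)=\epsilon\,\mathrm I(f=1)\,\mathrm E_G[\phi\mid w_d=\ell],\qquad\zeta_{f,d}=\theta_{f,d}-\tfrac12\rho_{f,d}.$$

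By Lemma 6(a) and the preceding sum, the average $\bar\zeta_f$ of $\zeta_{f,d}$ over $\mathbb F_q$ does not depend on $d$. Define

$$\xi_{f,d}=4D_1\zeta_{f,d}-4(D_1-1)\bar\zeta_f.$$

This function is $O(\epsilon q^2)$ and has average $4\bar\zeta_f$.

Condition on a symbol of coordinate $d\le D_1$ whose token has value $\ell$. A single token is uniform for both kinds of patient, so the two kinds remain equally likely. The marginal accuracy of expert $f$ is

$$\frac12\Big(\frac12+\rho_{f,d}(\ell)\Big)+\frac14\cdot\frac23+\frac14\Big(\frac35+\frac{\xi_{f,d}(\ell)+4(D_1-1)\bar\zeta_f}{D_1}\Big)=\frac{17}{30}+\theta_{f,d}(\ell).$$

*Condition (2).* For an ordinary patient, the last coordinate has marginal $\frac12+O(\epsilon)$. Thus $g_f=\frac{17}{30}+\max_d\theta_{f,d}(w_d)$, and (8) gives $g_1-g_2=\pi_1-\pi_2$.

For a calibration patient, the last coordinate determines both accuracies. They are at least $\frac35-o(1)$, which exceeds the patient's other marginals. Hence $g_f=\pi_f$.

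*Condition (1).* Space the symbols of each of the first $D_1$ coordinates evenly in $[0,1]$. The last coordinate has three classes of symbols: ordinary, calibration with $f=1$, and calibration with $f=2$. Space these evenly in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$, respectively.

Each evenly spaced family has at most $Bmq$ symbols. Within a family, a marginal varies by $O(\epsilon q^2)$, while the $\alpha$th power of the spacing is at least

$$(5Bmq)^{-\alpha}\ge\epsilon\,\big(m/(5q)\big)^\alpha.$$

For large $m$, this exceeds the variation. Between families, marginals differ by at most $\frac16+o(1)\le(\frac15)^\alpha$. Thus (1) holds with $L=1$, and Lemma 8 completes the proof. ■

## References

[1] C. Tekin, O. Atan, and M. van der Schaar, "Discover the expert: Context-adaptive expert selection for medical diagnosis," *IEEE Trans. Emerging Topics in Computing*, 2015.

[2] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," *COLT*, 2010.

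[3] V. Perchet and P. Rigollet, "The multi-armed bandit problem with covariates," *Annals of Statistics*, 2013.

[4] C. Tekin and M. van der Schaar, "Distributed online learning via cooperative contextual bandits," arXiv:1308.4568.

[5] C. Tekin and M. van der Schaar, "RELEAF: An algorithm for learning and exploiting relevance," arXiv:1502.01418.

[6] E. Turğay, C. Bulucu, and C. Tekin, "Exploiting relevance for online decision-making in high-dimensions," *IEEE Trans. Signal Processing*, 2021.

[7] H. Flynn, J. Olkhovskaya, and P. Rognon-Vael, "Sparse nonparametric contextual bandits," arXiv:2503.16382.

[8] W. Ma and T. T. Cai, "Nonparametric bandits with single-index rewards: Optimality and adaptivity," arXiv:2512.24669.

[9] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 2002.

[10] R. L. Rivest, "Learning decision lists," *Machine Learning*, 1987.

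[11] R. Kleinberg, A. Niculescu-Mizil, and Y. Sharma, "Regret bounds for sleeping experts and bandits," *Machine Learning*, 2010.

[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[13] J. Langford and T. Zhang, "The epoch-greedy algorithm for multi-armed bandits with side information," *NIPS*, 2007.

[14] V. Kanade and T. Steinke, "Learning hurdles for sleeping experts," *ACM Trans. Computation Theory*, 2014.

[15] A. Daniely, N. Linial, and S. Shalev-Shwartz, "More data speeds up training time in learning halfspaces over sparse vectors," *NIPS*, 2013.

[16] M. J. Kearns and R. E. Schapire, "Efficient distribution-free learning of probabilistic concepts," *J. Computer and System Sciences*, 1994.

[17] R. Beigel, "Perceptrons, PP, and the polynomial hierarchy," *Computational Complexity*, 1994.

[18] J. Thaler, "Lower bounds for the approximate degree of block-composed functions," *ICALP*, 2016.

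[19] B. Applebaum, D. Cash, C. Peikert, and A. Sahai, "Fast cryptographic primitives and circular-secure encryption based on hard learning problems," *CRYPTO*, 2009.

[20] N. Golowich, A. Moitra, and D. Rohatgi, "Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning," arXiv:2404.03774.

[21] M. Alekhnovich, "More on average case vs approximation complexity," *FOCS*, 2003.

[22] B. Applebaum, B. Barak, and A. Wigderson, "Public-key cryptography from different assumptions," *STOC*, 2010.

[23] Q. Dao, Y. Ishai, A. Jain, and H. Lin, "Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN," *CRYPTO*, 2023.

[24] K. Bangachev, G. Bresler, S. Tiegel, and V. Vaikuntanathan, "Near-optimal time-sparsity trade-offs for solving noisy linear equations," arXiv:2411.12512.

[25] J. Błasiok, P. Lou, A. Rosen, and M. Sudan, "Expanders meet Reed-Muller: Easy instances of noisy k-XOR," arXiv:2604.04188.

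[26] "Refuting the noisy k-LIN conjecture," arXiv:2612.38101.
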